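# EXACT STEP-SIZE CONDITIONS FOR DOUBLY STOCHASTIC SUCCESSIVE CONVEX APPROXIMATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the minimization of a smooth non-convex expected loss plus a convex regularizer by the Doubly Stochastic Successive Convex approximation method (DSSC) of Mokhtari, Koppel, Scutari, and Ribeiro. The method has a step-size $\gamma_t$ and a gradient averaging rate $\rho_t$. Its original guarantee gives one stationary limit point, assuming finite variance, square summability of both sequences, and $\gamma_t/\rho_t\to0$. We assume only a noise moment of order $q\in(1,2]$ and a convergent ratio $\gamma_t/\rho_t$, and we obtain that conclusion without square summability. We then determine when *every* limit point is almost surely stationary. For regular schedules, this holds on all instances if and only if $\sum_t(\gamma_t\rho_t^{2-2/q}+\gamma_t^2\rho_t^{q-2})<\infty$. With finite variance, the condition is $\sum_t\gamma_t\rho_t<\infty$. For problems with the Sard property, such as non-convex lasso on a box, the exact condition is $\sum_t\rho_t^qe^{-c\rho_t/\gamma_t}<\infty$ for every $c>0$.

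**Index Terms**— Successive convex approximation, almost sure convergence, heavy-tailed noise, two time scales, block coordinate methods

## 1. INTRODUCTION

Many learning tasks require a parameter $x=[x_1;\dots;x_B]\in\mathbb R^p$ that solves
$$\min_{x\in\mathcal X}V(x):=F(x)+G(x).\tag{1}$$
Here $F(x)=\mathbb E[f(x,\theta)]$ is smooth and non-convex, $G(x)=\sum_ig_i(x_i)$ is convex, and $\mathcal X=\mathcal X_1\times\dots\times\mathcal X_B$ is convex and compact. DSSC [1] addresses (1) by sampling both data and blocks. Theorem 1 of [1] shows that a subsequence of its iterates converges almost surely to a stationary point if the noise has bounded variance and
$$\sum_t\gamma_t=\sum_t\rho_t=\infty,\qquad\sum_t(\gamma_t^2+\rho_t^2)<\infty,\qquad\gamma_t/\rho_t\to0.\tag{2}$$
Four issues remain: (a) the behavior of the other limit points; (b) schedules that violate (2); (c) noise of infinite variance; and (d) which conditions are necessary.

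Issue (a) is understood for related methods with square-summable steps. Building on gradient averaging [2], Yang et al. [3] prove stationarity of every limit point under (2) when $G=0$ and all blocks move. Proximal stochastic gradient methods have similar guarantees [4, 5]. Regarding Issue (b), Ghadimi, Ruszczyński, and Wang [6] allow a constant ratio $\gamma_t/\rho_t$. Finite-horizon bounds are available for DSSC [7] and for momentum methods [6, 8], but they control only a best or randomly drawn iterate. For Issues (c) and (d), the closest result is that of Nguyen et al. [9]. They treat single time-scale stochastic approximation with a unique stable equilibrium and show that steps $t^{-a}$, $a\le1$, work exactly when $a>1/q$. Sufficient conditions for a trust-region method with momentum under heavy tails appear in [10]. We know of no necessary and sufficient condition for DSSC or its full-block versions.

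In this paper we address all four issues without changing the algorithm (Section 2). For regular schedules we show that
$$\sum_t\big(\gamma_t\rho_t^{2-2/q}+\gamma_t^2\rho_t^{q-2}\big)<\infty\tag{3}$$
is the exact condition for stationarity of all limit points. We also find the exact condition under the Sard property (Section 3). For $q=2$, the sufficiency of (3) is close to known variance estimates for momentum [8]. The main contributions are the case $q<2$, the condition under the Sard property, and the converses, which rest on three counterexamples (Section 4). Section 5 concludes. All proofs are in the appendices.

## 2. ALGORITHM DEVELOPMENT

At time $t$, a uniformly random set $\mathcal I^t$ of $I$ blocks is selected. Write $r=I/B$, and let $\chi_i^t$ be the indicator of $i\in\mathcal I^t$. Each selected block receives a mini-batch $\Theta_i^t$. The functions $f(x,\Theta_i^t)$ and $\tilde f_i(\cdot\,;x,\Theta_i^t)$ are the mini-batch averages of the loss and of its surrogate.

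**Assumption 1.** *The function $\tilde f_i(\cdot\,;x,\theta)$ is convex, its gradient is $\Gamma$-Lipschitz on $\mathcal X_i$, and its gradient at $x_i$ equals $\nabla_if(x,\theta)$.*

### 2.1. The DSSC method

We recall the method of [1], with time indices shifted.

**Algorithm 1 (DSSC).** Fix $x^0\in\mathcal X$ and $d^0\in\mathbb R^p$. At time $t$, leave the unselected blocks of $x$ and $d$ unchanged. For $i\in\mathcal I^t$, compute
$$\hat x_i^t=\operatorname*{argmin}_{x_i\in\mathcal X_i}\Big\{\rho_t\tilde f_i(x_i;x^t,\Theta_i^t)+(1-\rho_t)d_i^t\cdot(x_i-x_i^t)+g_i(x_i)+\frac{\tau_i}2\|x_i-x_i^t\|^2\Big\},\tag{4}$$
$$d_i^{t+1}=(1-\rho_t)d_i^t+\rho_t\nabla_if(x^t,\Theta_i^t),\qquad x_i^{t+1}=(1-\gamma_t)x_i^t+\gamma_t\hat x_i^t.\tag{5}$$

After rescaling block $i$ by $\sqrt{\tau_i}>0$, we may take $\tau_i=1$. Let $P$ be the proximal map of $G$ plus the indicator function of $\mathcal X$. It acts blockwise and is nonexpansive. A point $x$ is stationary exactly when the residual $R(x):=\|P(x-\nabla F(x))-x\|$ vanishes.

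### 2.2. A denoised companion sequence

The analysis subtracts the accumulated noise from both variables. Let $\xi_i^t=\nabla_if(x^t,\Theta_i^t)-\nabla_iF(x^t)$. Starting from $n^0=z^0=0$, define
$$n_i^{t+1}=(1-\rho_t\chi_i^t)n_i^t+\rho_t\chi_i^t\xi_i^t,\qquad\tilde d^t=d^t-n^t,\qquad e^t=\tilde d^t-\nabla F(x^t),$$
$$\bar x^t=P(x^t-\tilde d^t+\rho_te^t),\qquad b_i^t=\chi_i^t(\hat x_i^t-\bar x_i^t),$$
$$z_i^{t+1}=(1-\gamma_t\chi_i^t)z_i^t+\gamma_tb_i^t,\qquad\tilde x^t=x^t-z^t.$$
On a selected block,
$$\tilde d_i^{t+1}=(1-\rho_t)\tilde d_i^t+\rho_t\nabla_iF(x^t),\qquad\tilde x_i^{t+1}=(1-\gamma_t)\tilde x_i^t+\gamma_t\bar x_i^t.$$
Hence $\tilde x^t\in\mathcal X$, and $\tilde d^t,e^t,z^t$ are uniformly bounded.

The optimality condition of (4) gives $\hat x_i^t=P_i(x_i^t-d_i^{t+1}-w)$ for some $w$ with $\|w\|\le\rho_t\Gamma\operatorname{diam}\mathcal X$. Since also $\|b_i^t\|\le\operatorname{diam}\mathcal X$,
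$$\|b_i^t\|\le C\chi_i^t\big(\min\{\|n_i^{t+1}\|,1\}+\rho_t\big).\tag{6}$$
Here and below, $C$ denotes a constant independent of $t$. Inequality (6) shows that the subproblem itself clips the averaged noise.

## 3. CONVERGENCE ANALYSIS

We work under the following conditions.

**Assumption 2.** *The sets $\mathcal X_i$ are convex and compact, each $g_i$ is convex and finite everywhere, and $\nabla F$ is Lipschitz on $\mathcal X$.*

**Assumption 3.** *The selection and the samples at time $t$ are $\mathcal F_{t+1}$-measurable for a filtration $(\mathcal F_t)$, and $\mathcal I^t$ is independent of $\mathcal F_t$. For a given $q\in(1,2]$, some $\sigma<\infty$, and all $i\in\mathcal I^t$,*
$$\mathbb E[\xi_i^t\mid\mathcal F_t,\mathcal I^t]=0,\qquad\mathbb E[\|\xi_i^t\|^q\mid\mathcal F_t,\mathcal I^t]\le\sigma^q.$$

**Assumption 4.** *The sequences $\gamma_t,\rho_t\in(0,1]$ are deterministic, $\rho_t\to0$, and $\sum_t\gamma_t=\infty$. The ratio $\lambda_t:=\gamma_t/\rho_t$ converges to some $\kappa\in[0,\infty)$.*

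The setting of [1] is the case $q=2$, $\kappa=0$, with square summability added. We read the variance assumption of [1] as a uniform bound, as its authors describe it. An *instance* is a choice of problem, surrogates, initial state, and noise satisfying Assumptions 1–3. We say that DSSC *converges* on an instance if, almost surely, $V(x^t)$ has a limit and every limit point of $\{x^t\}$ is stationary.

Two lemmas lead to the main theorem. The first uses the gap function of [6], adapted to the regularizer:
$$\eta(x,d)=\max_{y\in\mathcal X}\big\{G(x)-G(y)-d\cdot(y-x)-\tfrac12\|y-x\|^2\big\}.$$

**Lemma 1.** *Under Assumptions 1–4 there are $c,c_0>0$ such that the bounded sequence $W_t=V(\tilde x^t)+\kappa\eta(\tilde x^t,\tilde d^t)+c_0\|e^t\|^2$ satisfies, for all large $t$,*
$$\mathbb E[W_{t+1}\mid\mathcal F_t]\le W_t-c\gamma_tR(x^t)^2-c\rho_t\|e^t\|^2+C\gamma_t\big(\|z^t\|^2+\lambda_t\mathbb E[\|b^t\|^2\mid\mathcal F_t]\big).\tag{7}$$

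The leading error in (7) is the time average $z^t$ rather than the instantaneous error $b^t$. Under heavy tails the average can be much smaller in mean square. To quantify this, let $\bar\lambda_t=\sup_{k\ge t}\lambda_k$.

**Lemma 2.** *Under Assumptions 1–4, the sum $\sum_{t<T}\gamma_t\mathbb E[\|z^t\|^2+\lambda_t\|b^t\|^2]$ is $o(\sum_{t<T}\gamma_t)$. It is bounded in $T$ if*
$$\sum_t\big(\bar\lambda_t\rho_t^{3-2/q}+\bar\lambda_t^2\rho_t^q\big)<\infty.\tag{8}$$

When $\lambda_t$ is nonincreasing, (8) is exactly (3). For the converse, set $\pi_t=\min\{\gamma_t,\rho_t^q\}$. Call a schedule *regular* if $\rho_t$ and $\lambda_t$ are nonincreasing and the ratios
$$\frac{\rho_t-\rho_{t+1}}{\gamma_t\rho_t},\qquad\frac{\lambda_t-\lambda_{t+1}}{\pi_t\lambda_t}\tag{9}$$
have limits in $[0,\infty]$.

**Theorem 1.** *Let Assumption 4 hold.*

*(a) On every instance, almost surely some limit point of $\{x^t\}$ is stationary.*

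*(b) If (8) holds, then DSSC converges on every instance, and $\sum_t\gamma_t\mathbb E[R(x^t)^2]<\infty$.*

*(c) If the schedule is regular and (8) fails, there is an instance on which $\{x^t\}$ has a non-stationary limit point with positive probability. This instance has one block and a linear surrogate, and its dimension is bounded by an absolute constant.*

Since $3-2/q\ge q$, condition (8) follows from $\sum_t\rho_t^q<\infty$. Thus each of (a) and (b) contains Theorem 1 of [1].

The condition weakens further for well-behaved objectives. An instance has the *Sard property* if the values of $V$ at its stationary points form a set with empty interior. All semialgebraic problems have this property [11].

**Theorem 2.** *Let Assumption 4 hold with $\lambda_t$ nonincreasing. DSSC converges on every instance with the Sard property if and only if*
$$\sum_t\rho_t^q\,e^{-c\rho_t/\gamma_t}<\infty\quad\text{for every }c>0.\tag{10}$$

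The schedules $\gamma_t=(t+1)^{-a}$, $\rho_t=(t+1)^{-b}$ with $0<b\le a\le1$ are regular. For them the results read as follows.

| Result | Stationary limit points | Condition |
|---|---|---|
| [1] | at least one | $q=2$ and $1/2<b<a$ |
| Theorem 1(a) | at least one | none |
| Theorem 1(b, c) | all, on all instances | iff $a+(2-2/q)b>1$ and $2a-(2-q)b>1$ |
| Theorem 2 | all, on Sard instances | iff $a>b$ or $a=b>1/q$ |

For example, if $q=3/2$, $a=0.65$, and $b=0.55$, then DSSC converges on every instance. Both exponents lie below the single time-scale threshold $1/q$ of [9]. The exponents $a=1/1000$, $b=1/5000$ used in the experiments of [1] violate (2) but satisfy (10).

## 4. TIGHTNESS ANALYSIS

We describe three ways in which DSSC can fail. Throughout, Assumption 4 holds, $B=I=1$, the surrogate is linear, and the sampled loss is $F(x)+\xi^t\cdot x$. Thus $\hat x^t=P(x^t-d^{t+1})$.

In the first failure, one very large sample dominates $d^t$ long enough to move the iterate a fixed distance.

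**Proposition 1.** *Suppose $\lambda_t$ is nonincreasing and (10) fails. For $F(x)=x^2/2$, $G=0$, and $\mathcal X=[-1,1]$, some noise satisfying Assumption 3 gives $x^t\not\to0$ almost surely.*

The other two failures carry the iterate along a curve of critical points on which the objective is not constant. Such curves go back to Whitney [12], and Ríos-Zertuche [13] used them in counterexamples for the subgradient method.

By Assouad's embedding theorem [14], there are $m$ and $\Phi:[-2,2]\to\mathbb R^m$ with $\Phi(0)=0$ and
$$|H-H'|\le\|\Phi(H)-\Phi(H')\|^2\le C|H-H'|.$$
By Whitney's extension theorem [15, Ch. VI, Thm. 4], a function on a compact set whose increments are at most squared distances extends to $\mathbb R^m$ with a Lipschitz gradient that vanishes on the set. We thus obtain $Q:\mathbb R^m\to\mathbb R$ with Lipschitz gradient such that
$$Q(\Phi(H))=H,\qquad\nabla Q(\Phi(H))=0.$$
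Call a sequence *sweeping* if, after an initial segment, it moves monotonically from $-2$ to $2$ and back, infinitely often.

**Lemma 3.** *Let $\mathcal X=[-1,1]\times\mathcal X'$, with first coordinate $u$, and let $y$ be a group of the other coordinates. Suppose $G$ does not depend on $u$, and $\partial_uF$ is a positive constant times $Q(y)-u$. If $Q(y_t)-H_t\to0$ along a run for a sweeping sequence $H_t$, then that run has a non-stationary limit point.*

It remains to produce such a motion. Ordinary fluctuations of $d^t$ have size $\rho_t^{1-1/q}$. The proximal map can turn them into a drift of the same order, much like a Brownian ratchet [16]. This accounts for the first term of (3).

**Proposition 2.** *Suppose $\lambda_t\to0$, $0\le\rho_t-\rho_{t+1}=o(\gamma_t\rho_t)$, and $\sum_t\gamma_t\rho_t^{2-2/q}=\infty$. Then, on some instance, every run has a non-stationary limit point.*

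Rare fluctuations of size one can occur at rate $\rho_t^q$. Each displaces the iterate by about $\lambda_t$ and changes $Q$ by about $\lambda_t^2$. This accounts for the second term.

**Proposition 3.** *Suppose $\lambda_t\to0$, $0\le\lambda_t-\lambda_{t+1}=o(\pi_t\lambda_t)$, and $\sum_t\lambda_t^2\pi_t=\infty$. Then, on some instance, there is a non-stationary limit point with probability at least $1/2$.*

## 5. CONCLUSIONS

We characterized the regular schedules under which DSSC converges on all instances, for every noise moment $q\in(1,2]$. We also gave the exact condition for problems with the Sard property. The converses concern the martingale noise class of Assumption 3, and their noise laws depend on the past. We do not determine whether independent samples with uniformly Lipschitz gradients permit weaker conditions. We also do not treat unbounded ratios $\gamma_t/\rho_t$.

## 6. REFERENCES

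[1] A. Mokhtari, A. Koppel, G. Scutari, and A. Ribeiro, "Large-scale nonconvex stochastic optimization by doubly stochastic successive convex approximation," in *ICASSP*, 2017.

[2] A. Ruszczyński, "Feasible direction methods for stochastic programming problems," *Math. Program.*, vol. 19, 1980.

[3] Y. Yang, G. Scutari, D. P. Palomar, and M. Pesavento, "A parallel decomposition method for nonconvex stochastic multi-agent optimization problems," *IEEE Trans. Signal Process.*, vol. 64, 2016.

[4] X. Li and A. Milzarek, "A unified convergence theorem for stochastic optimization methods," arXiv:2206.03907.

[5] J. Qiu, L. Jiang, and A. Milzarek, "A normal map-based proximal stochastic gradient method: Convergence and identification properties," arXiv:2305.05828.

[6] S. Ghadimi, A. Ruszczyński, and M. Wang, "A single time-scale stochastic approximation method for nested stochastic optimization," *SIAM J. Optim.*, vol. 30, 2020.

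[7] A. Mokhtari and A. Koppel, "High-dimensional nonconvex stochastic optimization by doubly stochastic successive convex approximation," *IEEE Trans. Signal Process.*, vol. 68, 2020.

[8] Y. Gao, A. Rodomanov, and S. U. Stich, "Non-convex stochastic composite optimization with Polyak momentum," in *ICML*, 2024.

[9] H. H. Nguyen, Q. Nguyen, A. D. Nguyen, and S. T. Maguluri, "Almost sure convergence of nonlinear stochastic approximation: An interplay of noise and step size," arXiv:2602.10580.

[10] H. Wang, Y. Fang, and S. Na, "TR-SSQP: A trust-region method for constrained stochastic optimization under heavy-tailed noise," arXiv:2609.30732.

[11] J. Bolte, A. Daniilidis, A. Lewis, and M. Shiota, "Clarke subgradients of stratifiable functions," *SIAM J. Optim.*, vol. 18, 2007.

[12] H. Whitney, "A function not constant on a connected set of critical points," *Duke Math. J.*, vol. 1, 1935.

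[13] R. Ríos-Zertuche, "Examples of pathological dynamics of the subgradient method for Lipschitz path-differentiable functions," arXiv:2007.11699.

[14] P. Assouad, "Plongements lipschitziens dans $\mathbb R^n$," *Bull. Soc. Math. France*, vol. 111, 1983.

[15] E. M. Stein, *Singular Integrals and Differentiability Properties of Functions*. Princeton, 1970.

[16] P. Reimann, "Brownian motors: Noisy transport far from equilibrium," *Phys. Rep.*, vol. 361, 2002.

[17] M. Benaïm, "Dynamics of stochastic approximation algorithms," in *Séminaire de Probabilités XXXIII*, 1999.

[18] E. Ghadimi, H. R. Feyzmahdavian, and M. Johansson, "Global convergence of the heavy-ball method for convex optimization," in *European Control Conference*, 2015.

## APPENDIX A. PROOF OF LEMMA 1

We drop the index $t$ and use primes for time $t+1$. The vectors
$$s=\bar x-\tilde x,\qquad d^+=\tilde d-\rho e=\nabla F(x)+(1-\rho)e$$
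are $\mathcal F_t$-measurable. A selected block of $(\tilde x,\tilde d)$ moves to $(\tilde x_i+\gamma s_i,d_i^+)$. Optimality of $\bar x=P(x-d^+)$, tested at $\tilde x$, gives
$$g_i(\bar x_i)-g_i(\tilde x_i)+d_i^+\cdot s_i\le-\|s_i\|^2+z_i\cdot s_i.\tag{11}$$
By smoothness of $F$ and convexity of $G$,
$$\mathbb E[V(\tilde x')\mid\mathcal F_t]-V(\tilde x)\le-r\gamma\|s\|^2-r\gamma(1-\rho)e\cdot s+C\gamma(\|z\|\|s\|+\gamma\|s\|^2).\tag{12}$$

The gap function is the sum of the terms $\eta_i(x_i,d_i)=g_i(x_i)+\frac12\|d_i\|^2-M_i(x_i-d_i)$, where $M_i$ is the convex Moreau envelope with gradient $\mathrm{id}-P_i$. Put $u_i=P_i(\tilde x_i-d_i^+)-\tilde x_i$, so that $\|u_i-s_i\|\le\|z_i\|$.

The function $\eta_i-g_i$ is concave in $x_i$, with gradient $d_i^++u_i$ at $(\tilde x_i,d_i^+)$. The function $\eta_i$ is convex in $d_i$, with gradient $-u_i$ at that point. Hence the change of $\eta_i$ on a selected block is at most
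$$\gamma\big[g_i(\bar x_i)-g_i(\tilde x_i)+(d_i^++u_i)\cdot s_i\big]+\rho u_i\cdot e_i\le2\gamma\|z_i\|\|s_i\|+\rho e_i\cdot s_i+\rho\|z_i\|\|e_i\|,\tag{13}$$
where we used (11).

For large $t$ we have $\kappa\rho\le2\gamma$. Let $\iota=\kappa-(1-\rho)\lambda$. By (12) and (13), the expected change of $V+\kappa\eta$ is at most
$$-r\gamma\|s\|^2+r\rho\iota\,e\cdot s+C\gamma(\|z\|\|s\|+\|z\|\|e\|+\gamma\|s\|^2).\tag{14}$$
Moreover $\rho|\iota\,e\cdot s|\le\frac\gamma4\|s\|^2+\rho\frac{\iota^2}\lambda\|e\|^2$. Here $\iota^2/\lambda\to0$, both when $\kappa>0$ and when $\kappa=0$.

Next, $e_i'=(1-\rho\chi_i)e_i-\nabla_iF(x')+\nabla_iF(x)$ and $x_i'-x_i=\gamma\chi_i(s_i-z_i+b_i)$. Young's inequality with parameter $r\rho/2$ gives
$$\mathbb E[\|e'\|^2\mid\mathcal F_t]\le(1-r\rho/2)\|e\|^2+C_0\gamma\lambda\big(\|s\|^2+\|z\|^2+\mathbb E[\|b\|^2\mid\mathcal F_t]\big).\tag{15}$$

Add (15) to (14) with weight $c_0=r/(4C_0\bar\lambda_0)$, and apply Young's inequality to the products containing $\|z\|$. For large $t$, the expected change of $W$ is then at most
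$$-\tfrac r4\gamma\|s\|^2-\tfrac{c_0r}4\rho\|e\|^2+C\gamma\big(\|z\|^2+\lambda\mathbb E[\|b\|^2\mid\mathcal F_t]\big).$$
Since $R(x)\le\|s\|+\|z\|+\|e\|$ and $\gamma\le\bar\lambda_0\rho$, inequality (7) follows. ∎

## APPENDIX B. PROOF OF LEMMA 2

We use two elementary facts. First, the gradient of $\|\cdot\|^q$ is $(q-1)$-Hölder. A first-order expansion and Assumption 3 therefore give
$$\mathbb E[\|n_i^{t+1}\|^q\mid\mathcal F_t,\mathcal I^t]\le(1-\rho_t\chi_i^t)\|n_i^t\|^q+C\chi_i^t\rho_t^q.\tag{16}$$

Second, let nonnegative sequences satisfy $a_0=0$ and $a_{t+1}\le(1-\beta_t)a_t+\beta_th_t$ with $\beta_t\le1$. For $k\ge1$ and nonincreasing weights $w_t\ge0$, over any initial range of indices,
$$\sum w_t\beta_ta_t^k\le\sum w_t\beta_th_t^k,\qquad\sum w_t\beta_ta_{t+1}^k\le2\sum w_t\beta_th_t^k.\tag{17}$$
Indeed, convexity gives $\beta_ta_t^k\le a_t^k-a_{t+1}^k+\beta_th_t^k$, and summation by parts yields the first bound. The second follows from $a_{t+1}^k\le a_t^k+h_t^k$.

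**First claim.** Since $\sum\rho_t=\infty$ and $\rho_t\to0$, (16) gives $\mathbb E\|n_i^t\|^q\to0$. Thus $\mathbb E\|b^t\|^2\to0$ by (6). Applying (17) with $\beta_t=\gamma_t\chi_i^t$ gives
$$r\sum_{t<T}\gamma_t\mathbb E\|z_i^t\|^2\le\sum_{t<T}\gamma_t\mathbb E\|b_i^t\|^2,$$
which proves the claim.

**Second claim.** Fix $i$. Because $\mathbb E[\chi_i^t\|z_i^t\|^2]=r\mathbb E\|z_i^t\|^2$, it suffices to sum over the times at which $i$ is selected.

Selections after time $t$ are independent of $\mathcal F_{t+1}$. The two noise conditions therefore survive conditioning on the entire selection sequence. Condition on it, delete the times at which $i$ is not selected, and drop the index $i$. The retained $\bar\lambda_t$ is still a nonincreasing majorant of $\lambda_t$, and the sum in (8) can only decrease.

Let $v_0=0$, $v_{t+1}=(1-\rho_t)v_t+\rho_t^q$, and $m_t=v_{t+1}^{1/q}$. Then $\mathbb E\|n^{t+1}\|^q\le Cm_t^q$. By (17) with $\beta_t=\rho_t$ and $h_t=\rho_t^{q-1}$,
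$$\sum\gamma_tm_t^2\le2\sum\bar\lambda_t\rho_t^{3-2/q},\qquad\sum\gamma_t\bar\lambda_tm_t^q\le2\sum\bar\lambda_t^2\rho_t^q.\tag{18}$$
The sum $\sum\gamma_t\rho_t^2$ is also bounded by (8). Together with (6), these estimates bound $\sum\gamma_t\lambda_t\mathbb E\|b^t\|^2$.

Set $\phi_t=\min\{\|n^{t+1}\|,1\}$, $\zeta_0=0$, and $\zeta_{t+1}=(1-\gamma_t)\zeta_t+\gamma_t\phi_t$. By (6) and (17),
$$\sum\gamma_t\|z^t\|^2\le C\sum\gamma_t(\zeta_t^2+\rho_t^2).$$
Multiplying the recursion by $2\zeta_{t+1}$ yields $\zeta_{t+1}^2\le(1-\gamma_t)\zeta_t^2+2\gamma_t\phi_t\zeta_{t+1}$. With $K_{s,t}=\prod_{s<j\le t}(1-\gamma_j)\le1$, it follows that
$$\sum_t\gamma_t\zeta_t^2\le2\sum_{s\le t}\gamma_s\gamma_tK_{s,t}\phi_s\phi_t.\tag{19}$$

Put $\Pi_{s,t}=\prod_{s<j\le t}(1-\rho_j)$. The process $n^{t+1}-\Pi_{s,t}n^{s+1}$ obeys the recursion of $n$, started from zero at $t=s$. Its $q$-th moment given $\mathcal F_{s+1}$ is thus at most $Cm_t^q$. Using $\min\{a,1\}\le a^{q-1}$, we get
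$$\mathbb E[\phi_t\mid\mathcal F_{s+1}]\le(\Pi_{s,t}\|n^{s+1}\|)^{q-1}+Cm_t,$$
and hence
$$\mathbb E[\phi_s\phi_t]\le C\big(\Pi_{s,t}^{q-1}m_s^q+m_sm_t\big).$$

For the first term,
$$\sum_{t\ge s}\gamma_t\Pi_{s,t}^{q-1}\le\bar\lambda_s\Big(1+\int_0^\infty e^{-(q-1)u}\,du\Big),$$
so its contribution to (19) is at most $C\sum\gamma_s\bar\lambda_sm_s^q$. For the second term, Cauchy–Schwarz and (17) give
$$\sum_t\gamma_tm_t\sum_{s\le t}\gamma_sK_{s,t}m_s\le\sqrt2\sum_t\gamma_tm_t^2.$$
Both are bounded by (18), uniformly over selection sequences. ∎

## APPENDIX C. PROOF OF THEOREM 1

**(a)** Sum (7) and use Lemma 2 to obtain $\liminf_t\mathbb E[R(x^t)^2]=0$. Fatou's lemma gives $\liminf_tR(x^t)=0$ almost surely. Compactness of $\mathcal X$ and continuity of $R$ finish the proof.

**(b)** By Lemma 2, the errors in (7) have summable expectations. Hence $W_t$ converges almost surely, by the supermartingale convergence theorem. In addition, the series
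$$\sum\gamma_tR(x^t)^2,\qquad\sum\rho_t\|e^t\|^2,\qquad\sum\gamma_t\|z^t\|^2$$
have finite expectations.

Suppose $a_t\ge0$, $|a_{t+1}-a_t|\le C\beta_t$, $\sum\beta_t=\infty$, and $\sum\beta_ta_t^2<\infty$. Then $a_t\to0$, because $a_t\ge2\varepsilon$ forces the tail of the last series from $t$ onward to be at least $\varepsilon^3/C$. The increments of $R(x^t)$ and $\|z^t\|$ are $O(\gamma_t)$, and those of $\|e^t\|$ are $O(\rho_t)$. So all three tend to zero almost surely.

Every limit point of $(\tilde x^t,\tilde d^t)$ is therefore of the form $(x,\nabla F(x))$ with $x$ stationary, and $\eta$ vanishes there. Thus $W_t-V(x^t)\to0$, and $V(x^t)$ converges.

**(c)** If $\kappa>0$, failure of (8) means $\sum\rho_t^q=\infty$. Then (10) fails, and Proposition 1 applies. Now let $\kappa=0$.

Suppose $\sum\gamma_t\rho_t^{2-2/q}=\infty$. If the first limit in (9) were nonzero, a tail of this series would be at most
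$$C\sum(\rho_t-\rho_{t+1})\rho_t^{1-2/q}\le C\int_0^1u^{1-2/q}\,du<\infty.$$
So that limit is zero, and Proposition 2 applies.

Otherwise that series converges and $\sum\lambda_t^2\rho_t^q=\infty$. At indices where $\gamma_t<\rho_t^q$,
$$\lambda_t^2\rho_t^q\le\gamma_t\rho_t^{2q-2}\le\gamma_t\rho_t^{2-2/q}.$$
These indices contribute a finite amount, so $\sum\lambda_t^2\pi_t=\infty$. Since $\sum\lambda_t(\lambda_t-\lambda_{t+1})<\infty$, the second limit in (9) is zero, and Proposition 3 applies. ∎

## APPENDIX D. PROOF OF THEOREM 2

Necessity is Proposition 1. If $\kappa>0$, then (10) gives $\sum\rho_t^q<\infty$, and Theorem 1(b) applies. Assume therefore that $\kappa=0$.

A *$T$-window* is an interval of indices on which $\sum\gamma_t\le T$. Call $(U_t)$ *negligible* if, for each $T$, the supremum of $\|\sum\gamma_tU_t\|$ over $T$-windows starting after time $s$ tends to zero as $s\to\infty$. We use two results of Benaïm [17, Props. 4.1, 4.4, 6.4 and Thm. 5.7].

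1. Uniformly bounded martingale differences are almost surely negligible if $\sum e^{-c/\gamma_t}<\infty$ for all $c>0$.
2. Let $x^{t+1}=x^t+\gamma_t(h(x^t)+U_t)$ with $h$ Lipschitz and $U$ negligible. Suppose the iterates stay in a compact set that is forward invariant for $\dot x=h(x)$. On this set, let $V$ be continuous and strictly decreasing along nonconstant solutions, and let $V(\{h=0\})$ have empty interior. Then $V(x^t)$ converges and all limit points are zeros of $h$.

Take $h(x)=r(P(x-\nabla F(x))-x)$. The convex set $\mathcal X$ is forward invariant. By proximal optimality and convexity of $G$, the right derivative of $V$ along solutions is at most $-rR^2$.

Block $i$ of $U_t$ equals $(\chi_i^t/r-1)h_i(x^t)$ plus a vector of norm at most $\chi_i^t\|e_i^t\|+\|b_i^t\|$. The first part is negligible by result 1, because for large $t$
$$\rho_t^qe^{-c\rho_t/\gamma_t}\ge(\gamma_t/\lambda_0)^qe^{-c/\gamma_t}\ge e^{-2c/\gamma_t}.$$
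Next, $\|e_i^{t+1}\|\le(1-\rho_t\chi_i^t)\|e_i^t\|+C\gamma_t$. On a $T$-window starting after $s$, this gives $\sum\gamma_t\chi_i^t\|e_i^t\|\le C\lambda_s(1+T)\to0$.

By (6) and Hölder's inequality, it remains to prove that $\phi_t:=\chi_i^t\min\{N_{t+1},1\}$ is negligible, where $N_t=\|n_i^t\|^q$. Fix $\varepsilon>0$ and a large $s$. Define
$$Y_s=0,\qquad Y_{t+1}=(Y_t-\varepsilon\gamma_t)^++\gamma_t\phi_t,$$
$$M_t=e^{(Y_t-\varepsilon)/(4\lambda_t)}(1+N_t),\qquad M_t'=e^{(Y_{t+1}-\varepsilon)/(4\lambda_t)}(1+N_{t+1}).$$
We have $e^{\rho_t\phi_t/4}\le1+\rho_t\phi_t/2$ and $\phi_t(1+N_{t+1})\le2\chi_i^tN_{t+1}$. So (16) gives
$$\mathbb E[e^{\rho_t\phi_t/4}(1+N_{t+1})\mid\mathcal F_t]\le1+N_t+C\rho_t^q.$$

If $Y_t\ge\varepsilon\gamma_t$, then $\mathbb E[M_t'\mid\mathcal F_t]\le M_te^{-\varepsilon\rho_t/4}(1+C\rho_t^q)\le M_t$, since $s$ is large. Otherwise,
$$\mathbb E[M_t'\mid\mathcal F_t]\le M_t+C\rho_t^qe^{-\varepsilon/(4\lambda_t)}.$$
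While $Y_{t+1}\le\varepsilon$, monotonicity of $\lambda_t$ gives $M_{t+1}\le M_t'$. At the first $t$ with $Y_{t+1}>\varepsilon$, we have $M_t'\ge1$. Optional stopping yields
$$\mathbb P\Big(\sup_{t\ge s}Y_t>\varepsilon\Big)\le Ce^{-\varepsilon/(4\lambda_s)}+C\sum_{t\ge s}\rho_t^qe^{-\varepsilon/(4\lambda_t)},$$
which tends to zero as $s\to\infty$. Outside this event, $\sum\gamma_t\phi_t\le\varepsilon(1+T)$ on every $T$-window after $s$. Let $s\to\infty$, and then let $\varepsilon\to0$ along a sequence. ∎

## APPENDIX E. PROOFS OF PROPOSITION 1 AND LEMMA 3

**Proposition 1.** Choose $a>0$ with $\sum\rho_t^qe^{-qa/\lambda_t}=\infty$. Consider only times after which $\rho_k\le\min\{1/2,a/(4\lambda_0)\}$ always holds. Let
$$\mathcal N_t=\Big\{k\ge t:\sum_{t<j\le k}\rho_j\le\frac a{2\lambda_t}\Big\}.$$
Call $t$ *good* if $\lambda_k\ge\lambda_t/2$ on $\mathcal N_t$. For good $t$, we have $\sum_{k\in\mathcal N_t}\gamma_k\ge a/8$.

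If $t$ is not good and $\lambda_t\in(2^{-j-1},2^{-j}]$, then $\lambda$ leaves this range during $\mathcal N_t$. All such times together have $\sum\rho_t\le1+a2^j$, so they contribute at most $(1+a2^j)e^{-qa2^j}$ to the series. This is summable in $j$. Hence the series diverges over good times.

Set $A_t=4e^{a/\lambda_t}/\rho_t$. At good times with $|d^t|<2$, let $\xi^t=\pm A_t$ with probability $A_t^{-q}/2$ each. In all other cases let $\xi^t=0$. Assumption 3 holds with $\sigma=1$. If only finitely many spikes occur, then eventually $|d^t|<2$, and the conditional spike probabilities have infinite sum. By the conditional Borel–Cantelli lemma, infinitely many spikes therefore occur almost surely.

After a positive spike at time $t$, we have $d^{t+1}+1\ge3e^{a/\lambda_t}$. A noiseless step gives $d^{k+1}+1\ge e^{-2\rho_k}(d^k+1)$ as long as $d^k\ge2$. By induction, $d^{k+1}\ge2$ and $\hat x^k=-1$ for all $k\in\mathcal N_t$. Over this interval, $x+1$ is multiplied by at most $e^{-a/8}$. Negative spikes act symmetrically. Thus $x^t\not\to0$, while $0$ is the only stationary point. ∎

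**Lemma 3.** At a stationary point, $Q=-2$ forces $u=1$, $Q=2$ forces $u=-1$, and $|u|<1$ forces $Q=u$. Suppose all limit points are stationary. Then on late upward sweeps, $u_t$ passes from near $1$ to near $-1$, in steps of size at most $2\gamma_t$.

In such a sweep, let $t<t'$ be the first times with $u\le1/2$ and $u\le-1/2$, respectively. Along successive sweeps, $u_t\to1/2$ and $u_{t'}\to-1/2$. Hence $H_t\to1/2$ and $H_{t'}\to-1/2$, contradicting $H_t\le H_{t'}$. ∎

## APPENDIX F. PROOF OF PROPOSITION 2

We construct a proximal map in which the absolute values of auxiliary coordinates steer $y$. The noise prescribes those absolute values and randomizes only their signs.

**Step 1: the problem.** Take a smooth $\varphi$ supported in $(1/2,2)$ with $\sum_{k\in\mathbb Z}\varphi(2^ka)^2=1$ for $a>0$. Following the pattern of Assouad's embedding, define
$$\Xi(s,a)=\sum_{k\in\mathbb Z}2^{-k}\varphi(2^ka)\,E_k(\cos2^ks,\ \sin2^ks)\in\mathbb R^4.$$
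Here $E_k$ embeds $\mathbb R^2$ as the first two coordinates for even $k$ and as the last two for odd $k$. At most two consecutive terms are nonzero. Hence $\|\partial_s\Xi\|=1$ and $\|\nabla^j\Xi\|\le Ca^{1-j}$ for $j=0,1,2$.

Let $\zeta\in\mathbb R^m$ and $\omega=(\omega_0,(\omega_{l,j})_{l\le m,\,j\le4})$. Write $a=|\omega_0|$ and $\beta_{l,j}=|\omega_{l,j}|-a$. Let $\vartheta$ be a smooth cutoff that equals one on $\{\|\cdot\|_\infty\le1/4\}$ and vanishes outside $\{\|\cdot\|_\infty\le1/2\}$. Set
$$\psi(\zeta,\omega)=\vartheta(\beta/a)\sum_{l=1}^m\beta_l\cdot\Xi(\zeta_l,a),$$
with $\psi=0$ when $a=0$. On the support, all coordinates of $\omega$ have modulus comparable to $a$. So $\psi$ is smooth off $\{\omega=0\}$, with $\|\nabla^j\psi\|\le C\|\omega\|^{2-j}$ for $j\le2$. Hence $\nabla\psi$ is globally Lipschitz.

Fix $\delta>0$ so small that
$$\Psi=\|\zeta\|^2/4+\|\omega\|^2/40+\delta\psi$$
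is strongly convex, $\nabla\Psi$ is $1$-Lipschitz, and $\|\nabla_\omega\Psi\|_\infty\le\|\omega\|_\infty/10$. By convex duality,
$$G(y,w):=\Psi^*(y,w)-\tfrac12\|(y,w)\|^2$$
is finite and convex, and its proximal map is $\nabla\Psi$.

Let $x=(u,y,w)$ and $F=uQ(y)-u^2/2-\|y\|^2/2$. Constrain $u$ to $[-1,1]$ and $(y,w)$ to a cube. All proximal points below are uniformly bounded, so a large cube is never active. Start from $x^0=d^0=0$, with no noise before a large time $t_0$. The state remains zero until then. Afterwards, noise acts only on the $w$-coordinates.

**Step 2: the desired path.** Put $a_t=\rho_t^{1-1/q}$ and $T_t=\sum_{t_0\le k<t}\gamma_k$. The hypotheses give
$$a_t-a_{t+1}=o(\gamma_ta_t),\qquad\gamma_{t-1}+\gamma_t=o(\rho_t).\tag{20}$$
Let $\bar a_j$ be the value of $a_t$ at the first $t\ge t_0$ with $T_t\ge j$. By (20), $a_t$ changes by a factor $1+o(1)$ over bounded ranges of $T_t$. Hence $\sum\bar a_j^2=\infty$.

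Fix a small $c>0$; the constants $C$ below do not depend on it. Starting from $H(0)=0$, let $H(j)$ move by steps $c^2\bar a_j^2$, truncating the step and reversing direction at $\pm2$. This sequence is sweeping. On $[j,j+1]$, interpolate from $\Phi(H(j))$ to $\Phi(H(j+1))$ with the weight $3s^2-2s^3$, $s\in[0,1]$.

Let $y_t$ be the value of this $C^1$ curve at $T_t$, and let $v_t=(y_{t+1}-y_t)/\gamma_t$. Then
$$\|v_t\|+\|\nabla Q(y_t)\|\le Cca_t,\qquad\|v_t-v_{t-1}\|\le Cc(\gamma_{t-1}+\gamma_t)a_t,$$
and $Q(y_t)-H(\lfloor T_t\rfloor)\to0$. By Lemma 3, it suffices to make the algorithm follow $y_t$.

Along this path, $u_t$ and $d_y^t$ are deterministic. The vector $\ell_t=y_t+d_y^{t+1}$ satisfies $\ell_{t_0}=0$ and
$$\ell_t=(1-\rho_t)(\ell_{t-1}+\gamma_{t-1}v_{t-1})+\rho_tu_t\nabla Q(y_t).$$
Induction and (20) give $\|\ell_t\|\le Cca_t$ and $\|\ell_t-\ell_{t-1}\|\le Cc\rho_ta_t$.

The proximal map is evaluated at $\zeta_t=2y_t-\ell_t$ and $\omega_t=w_t-d_w^{t+1}$. It returns the required point $\hat y_t=y_t+v_t$ exactly when
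$$\nabla_\zeta\psi(\zeta_t,\omega_t)=\nu_t:=(v_t+\ell_t/2)/\delta.$$
For small $c$, this holds if $|\omega_{t,0}|=a_t$ and $\beta_l=\nu_{t,l}\,\partial_s\Xi(\zeta_{t,l},a_t)$.

These equations prescribe a deterministic modulus $A_t$ for each coordinate of $\omega_t$. We have $\|\nu_t\|\le Cca_t$, and the increments of $\nu_t$ and $\zeta_t$ are at most $Cc\rho_ta_t$. Using $\|\nabla^2\Xi\|\le C/a$ and (20), we obtain, for small $c$ and large $t_0$,
$$\tfrac34a_t\le A_t\le\tfrac54a_t,\qquad|A_t-A_{t-1}|\le\tfrac14\rho_ta_t.\tag{21}$$

**Step 3: the noise.** We argue by induction, one coordinate of $w$ at a time. At $t_0$, choose $\omega_{t_0}=\pm A_{t_0}$ with equal probabilities, which requires only a bounded centered noise.

Suppose the moduli have been realized through time $t-1$. Then $|\hat w_k|\le a_k/8$ for $k<t$, and so $|w_k|\le a_k/4$ for $k\le t$ by (20). The updates give $\omega_t=\mu_t-\rho_t\xi^t$, where
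$$\mu_t=(1-\rho_t)\omega_{t-1}+\rho_tw_{t-1}+\gamma_{t-1}(\hat w_{t-1}-w_{t-1}).$$
By (20) and (21),
$$A_t-C\rho_ta_t\le|\mu_t|\le A_{t-1}-(\tfrac12-o(1))\rho_ta_t\le A_t.$$

We can therefore choose $\omega_t\in\{-A_t,A_t\}$ with conditional mean $\mu_t$. This defines a centered $\xi^t$, and
$$\mathbb E[|\rho_t\xi^t|^q\mid\mathcal F_t]\le(2A_t)^{q-1}\frac{A_t^2-\mu_t^2}{A_t}\le C\rho_ta_t^q=C\rho_t^q.$$
Thus Assumption 3 holds, and every run follows $y_t$. ∎

## APPENDIX G. PROOF OF PROPOSITION 3

**Step 1: the problem.** Let $y\in\mathbb R^{m+1}$, and let $Q(y)$ ignore the last coordinate. A *node* of size $\varepsilon\in\{1,\frac12,\frac14,\dots\}$ is a point $v=(\Phi(H),\varepsilon)$ with $H\in\varepsilon^2\mathbb Z\cap[-2,2]$. The balls of radius $\varepsilon/4$ around the nodes are pairwise disjoint.

Take a smooth $\varphi$ supported in $\{\|y\|<1/4\}$, with $\varphi(y)=\|y\|^2/2$ for $\|y\|\le1/8$. Then
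$$U(y)=\sum_v\varepsilon_v^2\,\varphi((y-v)/\varepsilon_v)$$
has a Lipschitz gradient, because the summands have disjoint supports and uniformly bounded Hessians.

For a small $\delta\in(0,1)$, set $G=0$ and $F(u,y)=U(y)+\delta(uQ(y)-u^2/2)$. Constrain $u$ to $[-1,1]$ and $y$ to a large cube. The constants $C$ below do not depend on $\delta$, on the cube, or on the large starting time $t_0$.

**Step 2: the jump times.** Call $t\ge t_0$ *open* if no jump has occurred yet, or if the last jump time $t'$ satisfies $\sum_{t'<k<t}\gamma_k\ge4$. Let $\hat\pi_t=\delta\pi_t$ at open times and $\hat\pi_t=0$ otherwise. The jump indicator $J_t\in\{0,1\}$ has conditional mean $\hat\pi_t$.

Put $S_t=\sum_{t_0\le k<t}\pi_k$. Since $\pi_k\le\gamma_k\le1$, the increments of $S$ between jumps are conditionally dominated by $6$ plus an exponential variable of rate $\delta$. Apply the strong law of large numbers to the dominating independent variables. It gives $K\ge1$, independent of $t_0$, such that with probability at least $1/2$ the $j$-th jump occurs at a time with $S_t\le Kj$ for every $j\ge1$. If one of these deadlines is missed, we switch the noise off permanently. The estimates below hold until that happens.

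Let $\varepsilon_j$ be the largest power of two not exceeding $\lambda_t$ at the first $t$ with $S_t\ge K(j+1)$. The ratio $\lambda_t$ changes by a factor $1+o(1)$ over bounded ranges of $S_t$. So, for large $t_0$,
$$\varepsilon_0\le1,\qquad\varepsilon_{j+1}\in\{\varepsilon_j,\varepsilon_j/2\},\qquad\sum\varepsilon_j^2=\infty.$$

Let $H(0)=0$ and $H(j+1)=H(j)\pm\varepsilon_j^2$, reversing direction at $\pm2$. This sequence is sweeping. The points $v_j=(\Phi(H(j)),\varepsilon_j)$ are nodes, and $\|v_{j+1}-v_j\|\le C\varepsilon_j$. From now on, $j=j(t)$ counts the jumps before time $t$, so that $\varepsilon_j\le\lambda_t$.

**Step 3: the noise.** Start at $u=0$, $y=v_0$, $d=0$, with no noise before $t_0$. Write $d_t$ for the $y$-part of $d^t$. We first ignore the cube, so that $y_{t+1}=y_t-\gamma_td_{t+1}$. Define
$$\Lambda_t=\sum_{k\ge t}\gamma_k\prod_{t<l\le k}(1-\rho_l),\qquad\alpha_t=\rho_t\Lambda_t.$$

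The weights $\rho_k\prod_{t<l\le k}(1-\rho_l)$ have total mass $1+o(1)$. For fixed $M$, the indices with $\sum_{t<l\le k}\rho_l\le M$ carry mass $1-e^{-M}+o(1)$. On these indices $\lambda_k/\lambda_t\to1$, because $\pi_l\le\rho_l$. Since $\lambda_k\le\lambda_t$ throughout, $\Lambda_t/\lambda_t=\alpha_t/\gamma_t\to1$.

We use the customary momentum-corrected variable (cf. [18]), $Y_t=y_t-(1-\rho_t)\Lambda_td_t$. The identity $\Lambda_t=\gamma_t+(1-\rho_{t+1})\Lambda_{t+1}$ gives
$$Y_{t+1}=Y_t-\alpha_t(\nabla_yF(x^t)+\xi^t).$$
Apply, in the $y$-coordinates only, the centered noise
$$\xi^t=-(J_t-\hat\pi_t)(v_{j+1}-v_j)/\alpha_t.$$
Its conditional $q$-th moment is at most $C\rho_t^q(\varepsilon_j/\gamma_t)^q\le C$, so Assumption 3 holds.

**Step 4: tracking the nodes.** The offset $o_t=Y_t-v_{j(t)}$ satisfies
$$o_{t+1}=o_t-\alpha_t\nabla_yF(x^t)-\hat\pi_t(v_{j+1}-v_j).$$
Suppose $\|o_t\|\le\varepsilon_j/8$. Then $\nabla U(Y_t)=o_t$. Since $\nabla Q(v_j)=0$, we get $\|\nabla_yF(x^t)-o_t\|\le C(\lambda_t\|d_t\|+\delta\varepsilon_j)$. For large $t_0$, it follows that
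$$\|o_{t+1}\|\le(1-\gamma_t/2)\|o_t\|+C_1\gamma_t(\lambda_t\|d_t\|+\delta\varepsilon_j),$$
$$\|d_{t+1}\|\le(1-\rho_t/2)\|d_t\|+C\rho_t\varepsilon_j+CJ_t\varepsilon_j/\lambda_t.\tag{22}$$

Let $Z_t=(\|o_t\|+4C_1\lambda_t^2\|d_t\|)/\varepsilon_{j(t)}$. Combining these bounds with $\lambda_{t+1}\le\lambda_t\le1/2$ gives
$$Z_{t+1}\le(1+J_t)\big[(1-\gamma_t/2)Z_t+C_2(\delta+\lambda_t)(\gamma_t+J_t)\big].$$
Choose $\delta$, then $K$, then $t_0$, so that $C_2(\delta+\lambda_t)\le1/200$ for $t\ge t_0$.

We claim that $Z_t\le1/8$ always. Initially $Z_{t_0}=0$. A step without a jump gives $Z_{t+1}-\frac1{100}\le(1-\gamma_t/2)(Z_t-\frac1{100})$, which preserves the bound. It also shows that at open times $Z_t\le\frac1{100}+\frac18e^{-2}<\frac1{32}$. A jump therefore leaves $Z_{t+1}\le2(\frac1{32}+\frac1{100})<\frac18$. This closes the induction.

Jumps are separated by intervals on which $\sum\rho_k\ge4$, so (22) bounds $d_t$ uniformly. Thus $y_t$ and $\hat y_t=y_t-d_{t+1}$ are uniformly bounded, and a large cube is never active. On the event that all deadlines are met,
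$$\|y_t-v_{j(t)}\|\le\varepsilon_{j(t)}/8+2\lambda_t\|d_t\|\to0.$$
Hence $Q(y_t)-H(j(t))\to0$ with probability at least $1/2$, and Lemma 3 applies. ∎
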